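# Group, Shuffle and Fit: Asymptotically Optimal Local Interpolation by Orthogonal Adapters of Power-of-Two Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-and-Shuffle ($\mathcal{GS}$) matrices were proposed for orthogonal fine-tuning because few factors make them dense. We ask how many *arbitrary* constraints such an adapter can meet at once. Let the width $n$ and the block size $b$ be powers of two, and let the inner permutations be the fixed perfect shuffle. Consider any $M$ continuously differentiable outputs of a frozen network. We prove that an orthogonal $\mathcal{GS}$ adapter with
$$M+O\big(\sqrt{Mnb\log_b n}+nb\log_b n\big)$$
parameters produces, at almost every initialization, every first-order change of these outputs that an unrestricted orthogonal matrix can produce. If the gradients of the outputs are independent, all sufficiently small changes are attained exactly. In that case no smooth adapter can use fewer than $M$ parameters, and LoRA can need $\Omega(n\sqrt M)$. We also prove stability. Beyond a polylogarithmic depth, an $\varepsilon$ fraction of spare parameters and a data-independent random initialization give a lower bound on the tangent kernel of the same order as for a dense Gaussian sketch.

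## 1 Introduction

Orthogonal fine-tuning adapts a pretrained weight by multiplying it by a trainable orthogonal matrix [20]. A full orthogonal matrix is too expensive, so a structured one is used: block-diagonal in OFT [20], butterfly in BOFT [15], and Group-and-Shuffle in the GSOFT method of Gorbunov et al. [11]. A $\mathcal{GS}$-matrix alternates block-diagonal factors with fixed permutations. Gorbunov et al. show that the perfect shuffle makes such a product dense with the fewest possible factors, namely $\lceil\log_b n\rceil$.

Density concerns one entry at a time. Fine-tuning has to meet many constraints simultaneously, and these are dictated by the data and the frozen network. A structured family may have many parameters and still be blind to a small set of constraints. For $n=b^2$, the dense two-factor GSOFT has about $n^{3/2}$ parameters but fails on $\sqrt n+1$ suitably chosen constraints. LoRA [12] of rank $\rho$ has $2n\rho$ parameters but fails on $O(\rho^2)$ constraints. Must a fast structured adapter always waste most of its parameters on some task?

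We show that deep $\mathcal{GS}$-matrices asymptotically waste none. The closest earlier guarantee we know comes from the representation of sparse matrices by products of butterflies [9]. It meets $M\ge n$ linear constraints with $O(Mb\log_b n)$ parameters and non-orthogonal blocks. That overhead is $\log n$ for butterflies and $\sqrt n$ for Monarch matrices [10]. For $M\gg nb\log_b n$ we reduce it to $1+o(1)$. Appendix A discusses other related work.

Throughout, $n\ge8$ and $2\le b\le n/2$ are powers of two. The contributions are as follows.

- An orthogonal $\mathcal{GS}$ adapter locally fits **every** set of $M$ constraints with $(1+o(1))M$ parameters once $M\gg nb\log_b n$ (Theorem 1). For all $M$, its depth is optimal up to a constant factor among all choices of fixed permutations.
- The fit is stable. Suppose the depth exceeds a polylogarithmic threshold and an $\varepsilon$ fraction of the parameters is spare. Then, at a suitable random initialization, the normalized tangent kernel dominates $c\varepsilon^2$ times that of full orthogonal fine-tuning (Theorem 2).
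- Every consistent linear system in the entries of an $\frac n2\times\frac n2$ matrix is solved exactly by a scaled corner of an orthogonal $\mathcal{GS}$-matrix with the same parameter count (Corollary 2).

## 2 Orthogonal fine-tuning on a task

Let $W^0$ be a frozen weight with $n$ rows. Replace it by $QW^0$ and collect the outputs of the network on a data set into a vector $F(Q)$. We assume nothing else about the network. A *task* is any $C^1$ map $F$ from a neighbourhood of $I$ in $SO(n)$ to a Euclidean space.

The space $\mathfrak{so}(n)$ of skew-symmetric matrices has dimension $N=n(n-1)/2$. Put
$$\langle X,Y\rangle=\tfrac12\operatorname{tr}X^\top Y,\qquad u\wedge w=uw^\top-wu^\top .$$
The matrices $e_x\wedge e_y$, $x<y$, form an orthonormal basis, and $\langle X,u\wedge w\rangle=u^\top Xw$.

Let $J$ be the differential of $F$ at $I$, a linear map on $\mathfrak{so}(n)$. The *gradient space* of the task is $\mathcal V=\operatorname{range}J^\top$, and its *rank* is $M=\dim\mathcal V$. The tangent kernel of full orthogonal fine-tuning is $K=JJ^\top$.

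An adapter is a $C^1$ family $Q(\theta)$. When it is initialized at $\theta$, the weight at a nearby point $\theta'$ is $Q(\theta')Q(\theta)^\top W^0$, so training starts from the pretrained model. The factor $Q(\theta)^\top$ can be merged into $W^0$ beforehand.

**Definition 2.1.** The adapter *fits* the task at $\theta$ if the differential of $\theta'\mapsto F(Q(\theta')Q(\theta)^\top)$ at $\theta$ has the same range as $J$.

If $J$ is onto, the implicit function theorem shows that a fitting adapter attains every output vector near $F(I)$ exactly. The same definition applies to additive adapters.

**Remark 1.** Some locality is unavoidable. The single equation $\operatorname{tr}U^\top Q=n$ forces $Q=U$. An orthogonal family that solves every solvable equation must therefore contain all of $SO(n)$.

## 3 Deep orthogonal $\mathcal{GS}$-matrices

Write $n=2^d$ and $b=2^\beta$, and set
$$r=n/b,\qquad k=\lceil\log_b n\rceil,\qquad q=n(b-1)/2 .$$
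Here $k$ is the depth needed for density and $q$ is the number of parameters in one factor. The letters $c,C,C_1,\dots$ denote positive absolute constants; $c$ and $C$ may change from line to line.

### 3.1 Definition and tangent directions

Let $P$ be the perfect shuffle $P_{(r,n)}$ of [11], which sends index $i$ to $(i\bmod r)b+\lfloor i/r\rfloor$.

**Definition 3.1.** The orthogonal $\mathcal{GS}$ adapter of depth $m$ is
$$Q(\theta)=B_1PB_2P\cdots PB_m\,P^{1-m},\qquad \theta=(B_1,\dots,B_m),$$
where each $B_t$ is block-diagonal with $r$ blocks from $O(b)$. It has $\nu=mq$ parameters.

The shuffle rotates the $d$ bits of an index by $\beta$ places. Hence $Q=G_1\cdots G_m$, where the *layer* $G_t=P^{t-1}B_tP^{1-t}$ mixes indices that agree outside the *window*
$$\Omega_t=\{(t-1)\beta+1,\dots,t\beta\}\pmod d .$$

As local coordinates we use $G_t\mapsto\exp\big(\sum\xi_{t,xy}\,e_x\wedge e_y\big)G_t$, where $x<y$ lie in a common block of layer $t$. Cayley coordinates have the same derivative up to a factor of $2$. The partial derivatives of $Q(\theta')Q(\theta)^\top$ are the $\nu$ unit *directions*
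$$Z_{t,xy}=(U_te_x)\wedge(U_te_y),\qquad U_t=G_1\cdots G_{t-1}.$$
Define the operator $\Phi_\theta X=\sum\langle X,Z_{t,xy}\rangle Z_{t,xy}$ on $\mathfrak{so}(n)$. The tangent kernel of the adapter is
$$K_\theta=J\Phi_\theta J^\top .$$
The adapter fits the task if and only if its directions *separate* $\mathcal V$, meaning that no nonzero $X\in\mathcal V$ is orthogonal to all of them.

### 3.2 Sweeps, loops and rounds

A *sweep* is a product $S_1\cdots S_d$ in which $S_j$ is orthogonal and mixes only pairs of indices that differ in bit $j$ alone. Diagonal sign matrices and the normalized Hadamard matrix $H$ are sweeps. Any $2k$ consecutive layers can realize any sweep, because their windows contain the bits $1,\dots,d$ in order.

We use a classical routing theorem: three passes through the omega network realize every permutation [19]. In our terms, *every permutation matrix is a product of three sweeps whose $2\times2$ blocks are permutations.*

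Call a product of at most $20$ sweeps *cheap*. Conjugation by bit reversal turns the transpose of a sweep into a sweep. So the inverse of a cheap matrix is a product of at most $26$ sweeps.

A *loop* is a run of consecutive layers with product $I$. When loops are concatenated, each keeps the directions it would have on its own. A *core* is a run of layers whose blocks are permutations. On its own, a core has directions $\pm e_x\wedge e_y$, and the pairs $\{x,y\}$ that occur form its *graph* $\mathcal E$.

Given a core with product $\Sigma$ and a cheap matrix $A$, form the loop $A\cdot\Sigma\cdot(A\Sigma)^{-1}$. It uses at most $100k$ layers besides the core. Up to sign, its directions include
$$z_e=(Ae_x)\wedge(Ae_y),\qquad e=\{x,y\}\in\mathcal E. \tag{1}$$

We use two cores. The *short core* consists of $\lfloor d/\beta\rfloor\ge k/2$ identity layers, whose windows are disjoint. In its graph we keep only the pairs whose Hamming weights have opposite parity. This gives a $\Delta$-regular bipartite graph $\mathcal E_0$ with
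$$\Delta=\lfloor d/\beta\rfloor\, b/2,\qquad p_0:=|\mathcal E_0|=n\Delta/2\ge\max(8,\;kq/4). \tag{2}$$
The *long core* is supplied by the next statement, proved in Appendix B.

**Proposition 1.** *Let $\ell\ge1$ and $p=\ell q$. There is a core of $\ell$ layers whose graph has maximum degree at most $2p/n$ and at least $p-p^2/N$ edges.*

A *round* is the loop (1) with $A=DH\Pi$, where $D$ is a uniform diagonal sign matrix and $\Pi$ is an independent uniform permutation matrix. It is called long or short according to its core. Moving a core to another starting layer relabels its graph by a rotation of the bits. The permutation $\Pi$ absorbs this relabelling, so the law of the directions (1) does not depend on where the round starts.

## 4 Fitting at the parameter count

**Theorem 1.** *Let $n\ge8$ and $2\le b\le n/2$ be powers of two. Consider any task of rank $M$, and let*
$$m\ \ge\ \frac Mq+C\Big(\sqrt{kM/q}+k\Big).$$
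*Then the orthogonal $\mathcal{GS}$ adapter of depth $m$ fits the task at some $\theta$ with $Q(\theta)=I$. It also fits the task at Haar-almost every $\theta$.*

The proof has two ingredients. While many constraints remain, almost every parameter of a long core removes one of them. The next proposition states this in a regularized form that will also give stability.

**Proposition 2.** *Let $0\preceq R\preceq I$ be an operator on $\mathfrak{so}(n)$ with $s=\operatorname{tr}R>0$. For a long round with $p=\ell q$, let $\Gamma=(\langle z_e,Rz_f\rangle)_{e,f\in\mathcal E}$. Then for every $\tau>0$,*
$$\mathbb E\operatorname{tr}\Big[\Gamma\big(\Gamma+\tfrac\tau N I\big)^{-1}\Big]\ \ge\ p\Big(1-C_1\frac{p+\tau}{s}\Big).$$
*In particular, $\mathbb E\operatorname{rank}\Gamma\ge p-C_1p^2/s$.*

The last constraints are removed by an exact construction.

**Proposition 3.** *Every subspace of $\mathfrak{so}(n)$ of dimension at most $\lceil kq/64\rceil$ is separated by a loop of at most $Ck$ layers, starting at any prescribed layer.*

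The proofs are in Appendices C and D.

*Proof of Theorem 1.* We append loops one at a time. Let $\mathcal V'$ be the subspace of $\mathcal V$ orthogonal to all directions obtained so far, and put $\sigma=\dim\mathcal V'/q$. Initially $\sigma=M/q$. We may assume $C_1\ge1$.

Suppose $\sigma\ge64C_1^2k$. Apply Proposition 2 with $R$ the projector onto $\mathcal V'$ and $\ell=\lceil\sqrt{k\sigma}\rceil\le2\sqrt{k\sigma}$. The round lowers $\dim\mathcal V'$ by at least $\operatorname{rank}\Gamma$. For some outcome, the new value $\sigma'$ therefore satisfies
$$\sigma-\sigma'\ \ge\ \ell-C_1\ell^2/\sigma\ \ge\ \ell-4C_1k\ \ge\ \tfrac12\sqrt{k\sigma}.$$
This round uses at most $\ell+100k\le(\sigma-\sigma')+Ck$ layers. Moreover,
$$\sqrt\sigma-\sqrt{\sigma'}\ \ge\ \frac{\sigma-\sigma'}{2\sqrt\sigma}\ \ge\ \frac{\sqrt k}4 .$$
So there are at most $4\sqrt{M/(qk)}$ such rounds, and together they use at most $M/q+C\sqrt{kM/q}$ layers.

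Now $\dim\mathcal V'<64C_1^2kq$. Apply Proposition 3 to a subspace of $\mathcal V'$ of dimension $\min(\dim\mathcal V',\lceil kq/64\rceil)$. This lowers $\dim\mathcal V'$ by at least that amount. After a bounded number of repetitions, $\mathcal V'=0$. Setting the unused layers to $I$ proves the first assertion.

For the second, consider the determinant of the compression of $\Phi_\theta$ to $\mathcal V$. It is real-analytic in $\theta$ and nonzero at the point just constructed. Replace each $G_t$ by $D_tG_tD_{t+1}$, where $D_1=I$ and the other $D_t$ are diagonal sign matrices. Then $U_t$ becomes $U_tD_t$, so the directions change only by signs. Choosing $D_2,D_3,\dots$ successively, we can prescribe the determinants of all blocks. The analytic function is thus not identically zero on any component of $O(b)^{rm}$, and its zero set has measure zero. ∎

For example, take $b=\sqrt n$. Then a constant number of factors fits every task of rank at most $n^{3/2}$. For $b=2$, the count is $M+O(\sqrt{Mn\log n}+n\log n)$ plane rotations in a fixed shuffle-exchange pattern. In every case, multiplying a vector by $Q$ takes $mnb\le4\nu$ scalar multiplications.

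## 5 Stability and optimality

### 5.1 A lower bound on the tangent kernel

A rank statement leaves open the possibility that fitting requires enormous parameter steps. To measure this, note that $\operatorname{tr}\Phi_\theta=\nu$. The average eigenvalue of $\Phi_\theta$ is $\nu/N$, so the natural benchmark for $K_\theta$ is $(\nu/N)K$.

**Theorem 2.** *Let $n\ge8$ and $2\le b\le n/2$ be powers of two. Let $\varepsilon,\delta\in(0,1)$ and*
$$m\ \ge\ C\varepsilon^{-3}k\log\frac n{\varepsilon\delta}.$$
*There is a distribution on initializations with $Q(\theta)=I$, depending only on $n,b,m,\varepsilon$, with the following property. For every task of rank $M\le(1-\varepsilon)\nu$, with probability at least $1-\delta$,*
$$K_\theta\ \succeq\ c\,\varepsilon^2\,\frac\nu N\,K .$$

For comparison, take $\nu$ independent Gaussian directions with covariance $I/N$. As $\nu\to\infty$ with $M/\nu\to1-\varepsilon$, the best factor in place of $c\varepsilon^2$ tends to $(1-\sqrt{1-\varepsilon})^2\approx\varepsilon^2/4$ [5]. The $\mathcal{GS}$ structure loses only a constant factor against this.

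The initialization consists of long rounds followed by short rounds. The long rounds leave few small eigenvalues. The short rounds remove those through the following bound.

**Proposition 4.** *Let $T$ be a linear map from a Euclidean space of dimension at most $N$ to $\mathfrak{so}(n)$, with $\|T\|\le1$. Let $\Phi$ be the operator of $L$ independent short rounds. If $Lp_0\ge C_2\operatorname{tr}T^\top T$ and $L\ge C_2\log(n/\delta)$, then with probability at least $1-\delta/2$,*
$$\frac N{Lp_0}\,T^\top\Phi T\ \succeq\ T^\top T-\tfrac12I .$$

Proposition 4 is proved in Appendix E, and Theorem 2 in Appendix F.

### 5.2 Comparison to LoRA and two-factor GSOFT

**Proposition 5.**

1. *An adapter that fits a task of rank $M$ has at least $M$ parameters.*
2. *Consider a $\mathcal{GS}$ adapter with $b\times b$ orthogonal blocks and arbitrary fixed permutations. If it fits each task of rank one at some initialization, then $m\ge(k+1)/2$.*
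3. *For $M=s^2$ with $s\le n/2$, there is a task of rank $M$ that LoRA and products of Householder reflections can fit only with $\Omega(n\sqrt M)$ parameters.*
4. *For $n=b^2$ and $m=2$, there is a task of rank $b+1$ that is fitted at no initialization.*

*Proof.* The first claim holds because the rank of a Jacobian is at most its number of columns.

For the second, $Q(\theta')Q(\theta)^\top$ is a product of $2m-1$ block-diagonal factors and fixed permutations. Its first row is supported in a fixed set of at most $b^{2m-1}$ positions. If $b^{2m-1}<n$, some off-diagonal entry can never change.

For the third, take $W^0=I$ and let the task be an $s\times s$ submatrix with disjoint row and column sets. A fitting adapter must make this submatrix nonsingular. With LoRA of rank $\rho$, or with $\rho$ reflections, the change from the initial weight has rank at most $2\rho$. Hence $\rho\ge s/2$.

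For the fourth, fix an off-diagonal $b\times b$ block. The directions of layer 1 vanish on it. Only $b$ directions of layer 2 are nonzero on it. Take any $b+1$ of its entries as the task. ∎

By Theorem 1 and the first two claims, the least depth that fits all tasks of rank at most $M$, for $1\le M\le N$, is $\Theta(k+M/q)$. It is $(1+o(1))M/q$ when $M/(kq)\to\infty$. No other fixed permutations improve either statement.

## 6 Applications

### 6.1 Training in the kernel regime

Assume that the event of Theorem 2 holds. Suppose full orthogonal fine-tuning produces a first-order output change $y$ with a step $X\in\mathfrak{so}(n)$. The adapter produces $y$ with a step $\xi$ satisfying
$$|\xi|^2=y^\top K_\theta^{+}y\ \le\ \frac{N}{c\varepsilon^2\nu}\,|X|^2 .$$
Suppose also that $K$ is nonsingular, and run gradient flow on the linearized squared loss with learning rate $N/\nu$. The residual decays at least as fast as $\exp(-c\varepsilon^2\lambda_{\min}(K)\,t)$. For fixed $\varepsilon$, this is within a constant factor of the worst-case rate of full orthogonal fine-tuning with learning rate $1$.

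### 6.2 Tasks of small effective dimension

A task may have large rank but a rapidly decaying kernel spectrum. For $\lambda>0$, let $M_\lambda=\operatorname{tr}K(K+\lambda I)^{-1}$ be its effective dimension.

**Corollary 1.** *Let $n,b$ be as in Theorem 1 and $m\ge C(M_\lambda/q+k\log(n/\delta))$. Initialize with $\lfloor m/(101k)\rfloor$ independent short rounds followed by identity layers. With probability at least $1-\delta$,*
$$K\ \preceq\ C\,\frac N\nu\,K_\theta+\lambda I .$$

*Proof.* Apply Proposition 4 to $T=J^\top(K+\lambda I)^{-1/2}$ on the range of $K$. Here $\operatorname{tr}T^\top T=M_\lambda$, and $Lp_0\ge c\nu$ by (2). Multiplying on both sides by $(K+\lambda I)^{1/2}$ gives $\frac N{Lp_0}K_\theta\succeq\frac12(K-\lambda I)$. ∎

### 6.3 Additive adapters and matrix completion

Doubling the width and allowing one scale factor removes the locality restriction for linear constraints.

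**Corollary 2.** *Let $n,b,m,M$ be as in Theorem 1. Every consistent system of $M$ linear equations in the entries of an $\frac n2\times\frac n2$ matrix has a solution $\alpha Q_{12}$. Here $\alpha>0$ and $Q_{12}$ is the upper right block of an orthogonal $\mathcal{GS}$-matrix of depth $m$.*

*Proof.* Discard redundant equations and write the system as $\mathcal A(Y)=y$ with $\mathcal A$ onto. The task $F(Q)=\mathcal A(Q_{12})$ satisfies $F(I)=0$. Its differential is onto, because the upper right block of a skew-symmetric matrix is arbitrary. By the first assertion of Theorem 1, the values $F(Q(\theta'))$ cover a neighbourhood of $0$. This neighbourhood contains $y/\alpha$ for large $\alpha$. ∎

In particular, any $M$ entries, in any positions, can be given any values. The additive adapter $W^0+\alpha Q_{12}$ therefore reproduces any $M$ outputs attainable by unrestricted fine-tuning of that weight in the linearized model.

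## 7 Concluding remarks

For power-of-two sizes, the perfect shuffle is known to be optimal for density, and we have shown that it is also asymptotically optimal for local interpolation of arbitrary constraints. It remains open whether the overhead in Theorem 1 can be reduced to $O(k)$ layers. It would also be useful to find the least depth at which Monarch-size blocks fit every task of rank $cn^{3/2}$.

## 8 Limitations

We treat only power-of-two sizes. For nonlinear networks the conclusions are local, and the training statement concerns the linearized model. Theorem 2 bounds the kernel only from below, and it uses a specially designed random initialization. The constants are large, so the results do not explain the empirical performance of two-factor GSOFT. We report no experiments.

## A Related work

**Structured products.** A consistent system of $M$ linear equations has a solution with at most $M$ nonzero entries. Dao et al. [9] represent such a matrix by butterflies with $O((M+n)\log n)$ parameters and constant padding. Regrouping their factors into blocks of size $b$ gives the bound quoted in the introduction. Representations of the whole orthogonal or unitary group appear in [9, 15, 7]. In particular, Chen and Yu [7] use $2b-1$ unitary factors when $n=b^2$ and $b$ is a power of two. These representations need $\Omega(n^2)$ parameters however small the task is. Aliev and Rakhuba [3] study the manifold structure and tangent spaces of $\mathcal{GS}$-matrices, mainly with two factors.

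**Theory of adapters.** Zeng and Lee [23] bound the LoRA rank needed to represent a target network. Jang, Lee and Ryu [13] show that rank of order $\sqrt M$ suffices in the kernel regime. Malladi et al. [16] show that LoRA approximately preserves the entries of the tangent kernel. A dense random subspace [14] fits $M$ constraints with $M$ parameters, but its updates are unstructured matrices. Absorbing a nontrivial initialization into the frozen weight is the device used in PiSSA [17].

**Sketching.** The directions (1) act as a fast sketch of outer products, in the spirit of TensorSketch [18] and TensorSRHT [1]. The randomized Hadamard transform comes from [2]. One-sided embeddings, including tensor-structured ones, are studied in [6, 21]. Sparse sketches of vectors with $(1+\varepsilon)M$ rows are constructed in [8]. In our setting the sketch must be the Jacobian of one fixed orthogonal architecture of width $n$. A block supplies $\binom b2$ dependent measurements from only $b$ vectors, and almost all of them must be useful.

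**Tools.** The leave-one-out identity in Appendix F is the usual one from proofs of the Marchenko–Pastur law [5]. We also use the Efron–Stein, bounded differences and Bonami inequalities [4], the Sudakov–Fernique inequality [22], and Tropp's comparison theorem [21].

## B Proof of Proposition 1

Choose all blocks to be independent uniform permutations, and follow the $n$ labels as the layers move them. Two labels *meet* at layer $t$ if they lie in one of its blocks. The graph of the core consists of the pairs that meet. Its degrees are at most $\ell(b-1)=2p/n$.

Fix $s<t$. Condition on the layers before $s$, and take a pair that meets at layer $s$. We claim that it meets at layer $t$ with probability at most $1/r$.

Let $g$ be the bitwise sum modulo $2$ of the two positions. Layer $j$ changes $g$ only on $\Omega_j$. Given the past, the new restriction of $g$ to $\Omega_j$ is uniform either on all bit strings or on the nonzero ones. In both cases, any $a$ prescribed bits of it all vanish with probability at most $2^{-a}$. The pair meets at layer $t$ exactly when $g$ vanishes outside $\Omega_t$.

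If $(t-s)\beta\le d-\beta$, the windows $\Omega_s,\dots,\Omega_t$ are disjoint. Then $g$ stays nonzero on $\Omega_s$, and the pair does not meet.

Otherwise, each of the $d-\beta$ bits outside $\Omega_t$ lies in one of $\Omega_s,\dots,\Omega_{t-1}$. Group these bits by the last such window and condition successively. They all vanish with probability at most $2^{-(d-\beta)}=1/r$. This proves the claim.

There are $p$ meetings in total. The expected number that repeat an earlier meeting is at most
$$\binom\ell2\frac qr\ \le\ \frac{p^2}{2qr}\ \le\ \frac{p^2}N .$$
Some outcome therefore has at least $p-p^2/N$ distinct pairs. ∎

## C Proof of Proposition 2

Let $h_i$, $i\in\mathbb F_2^d$, be the columns of $H$, so that $h_i(v)=(-1)^{i\cdot v}/\sqrt n$.

**Step 1: the law of one direction.** For a fixed edge $e$, we have $z_e=Dh_i\wedge Dh_j$, where $(i,j)$ is a uniform pair of distinct indices. Thus $\chi=i+j$ is uniform on $\mathbb F_2^d\setminus\{0\}$. Put $u=D(h_i+h_j)/\sqrt2$ and $w=D(h_j-h_i)/\sqrt2$. Then
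$$z_e=u\wedge w. \tag{3}$$
The unit vectors $u$ and $w$ are supported on $\{v:\chi\cdot v=0\}$ and $\{v:\chi\cdot v=1\}$ respectively. Given $\chi$, their nonzero entries are independent and uniform on $\pm\sqrt{2/n}$.

**Step 2: most diagonal entries are large.** Put $\gamma=s/(8n^2)$. We show that
$$\mathbb P(\Gamma_{ee}<\gamma)\le66\,n/s. \tag{4}$$
We may assume $s\ge16n$, since otherwise (4) is trivial.

For $g\ne0$, let $\omega_g$ be the sum of the diagonal entries of $R$, in the standard basis, over the $n/2$ pairs $\{v,v+g\}$. Then $0\le\omega_g\le n/2$ and $\sum_g\omega_g=s$. Let $f=|R^{1/2}z_e|=\Gamma_{ee}^{1/2}$. By (3),
$$\mathbb E[f^2\mid\chi]=\frac4{n^2}\,\kappa(\chi),\qquad \kappa(\chi)=\sum_{g\ne0}\omega_g\,\mathbf 1[\chi\cdot g=1].$$
For $\chi$ uniform on all of $\mathbb F_2^d$, the indicators are pairwise independent. So $\kappa$ has mean $s/2$ and variance at most $ns/8$. Chebyshev's inequality gives $\mathbb P(\kappa<s/4)\le2n/s$. Excluding $\chi=0$, where $\kappa=0$, only lowers this probability.

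Fix $\chi$ with $\kappa(\chi)\ge s/4$. For given signs, write $f=u^\top Xw$ with $X=R^{1/2}Y$, where $Y$ is a unit vector attaining the norm. Then $|X|\le1$. The nonzero singular values of a skew-symmetric matrix come in pairs, so the spectral norm of $X$ is also at most $1$.

Let $f^{(v)}$ be the value of $f$ after flipping sign $v$. Testing against the same $Y$ gives
$$f-f^{(v)}\ \le\ 2u_v(Xw)_v+2w_v(X^\top u)_v ,$$
where at most one term on the right is nonzero. Hence $\sum_v(f-f^{(v)})_+^2\le16/n$. The Efron–Stein inequality gives
$$\operatorname{Var}(f\mid\chi)\ \le\ \tfrac12\,\mathbb E\sum_v(f-f^{(v)})_+^2\ \le\ 8/n .$$
It follows that $(\mathbb E[f\mid\chi])^2\ge s/n^2-8/n\ge4\gamma$. By Chebyshev's inequality, $\mathbb P(f^2<\gamma\mid\chi)\le8/(n\gamma)=64n/s$. This proves (4).

**Step 3: off-diagonal entries are small.** Condition on $D$. In the orthonormal basis $Dh_i\wedge Dh_j$, the squared entries of $R$ sum to $\operatorname{tr}R^2\le s$.

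The graph $\mathcal E$ has at most $p^2$ ordered pairs of disjoint edges. The permutation $\Pi$ sends each to a uniform one among the $N\binom{n-2}2$ such pairs in the complete graph. By the degree bound, $\mathcal E$ has at most $4p^2/n$ ordered pairs of distinct adjacent edges. Each is sent to a uniform one among $n(n-1)(n-2)$. Therefore
$$\mathbb E\sum_{e\ne e'}\Gamma_{ee'}^2\ \le\ Cp^2s/n^4. \tag{5}$$

**Step 4: eigenvalues.** Let $\mathcal E'=\{e:\Gamma_{ee}\ge\gamma\}$. Proposition 1, inequality (4) and the bounds $s\le N$, $n\le2p$ give
$$\mathbb E|\mathcal E'|\ \ge\ p-p^2/N-66pn/s\ \ge\ p-Cp^2/s .$$
Let $\widetilde\Gamma$ be the principal submatrix on $\mathcal E'$, scaled symmetrically to have unit diagonal. Let $\mu_1\ge\mu_2\ge\cdots\ge0$ be its eigenvalues. By (5),
$$\mathbb E\sum_j(\mu_j-1)^2=\mathbb E\|\widetilde\Gamma-I\|_F^2\ \le\ Cp^2/s .$$
Undoing the scaling multiplies each ordered eigenvalue by at least $\gamma$. By interlacing, the $j$-th largest eigenvalue of $\Gamma$ is then at least $\gamma\mu_j$.

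Put $\eta=\tau/(N\gamma)\le C\tau/s$. Considering $\mu\ge\frac12$ and $\mu<\frac12$ separately shows that $\mu/(\mu+\eta)\ge1-2\eta-4(\mu-1)^2$. Thus
$$\operatorname{tr}\Big[\Gamma\big(\Gamma+\tfrac\tau NI\big)^{-1}\Big]\ \ge\ |\mathcal E'|-2\eta p-4\sum_j(\mu_j-1)^2 .$$
Taking expectations proves the first claim. Letting $\tau\to0$ gives the second. ∎

## D Proof of Proposition 3

Put $h=n/2$. Number each side of the bipartite graph $\mathcal E_0$ by $[h]$, and view its edges as positions in an $h\times h$ matrix. By (2), $\lceil kq/64\rceil\le\lfloor p_0/8\rfloor\le h\Delta/8$.

**Lemma.** *Let $\mathcal I,\mathcal J\subset[h]$ have size $h/4$. Let $\mathcal Y$ be a space of $h\times h$ matrices supported on $\mathcal I\times\mathcal J$, with $\dim\mathcal Y\le h\Delta/8$. There are orthogonal matrices $A_1,A_2$, each a product of at most seven sweeps of size $h$, such that $Y\mapsto(A_1^\top YA_2)|_{\mathcal E_0}$ is injective on $\mathcal Y$.*

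*Proof.* For $j\in\mathcal J$, let $V_j$ be the space of $j$-th columns of those $Y\in\mathcal Y$ whose later columns vanish. Put $v_j=\dim V_j$. Then $v_j\le h/4$ and $\sum_jv_j=\dim\mathcal Y$.

*Choice of $A_2$.* We first find disjoint nonempty sets $T_j$ of right vertices of $\mathcal E_0$ such that
$$|T_j|\le1+2v_j/\Delta,\qquad|\mathcal N(T_j)|\ge v_j,$$
where $\mathcal N$ denotes the neighbourhood. The size bounds sum to at most $h/2$, so at least $h/2$ right vertices are unused at every step of a greedy construction. Suppose the current neighbourhood of $T_j$ has fewer than $v_j\le h/4$ vertices. Fewer than $\Delta h/4$ edges enter it. Some unused vertex therefore has at least $\Delta/2$ neighbours outside it, and we add that vertex to $T_j$. If $v_j=0$, we take any unused vertex. This gives the required sets.

Enlarge the sets, keeping them disjoint, until each size is a power of two. This at most doubles their total size. Form the direct sum of normalized Hadamard matrices of sizes $|T_j|$, in decreasing order, and complete it by an identity block. Each Hadamard summand occupies an aligned dyadic interval, so this matrix is a sweep. Permuting its rows and columns gives a product $A_2$ of seven sweeps whose row $j$ has support exactly $T_j$ for every $j\in\mathcal J$.

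*Choice of $A_1$.* We require that, for every $j$, the map $y\mapsto(A_1^\top y)|_{\mathcal N(T_j)}$ be injective on $V_j$. For a single $j$, a permutation with arbitrary signs achieves this: move $v_j$ coordinates that determine the vectors of $V_j$ into $\mathcal N(T_j)$.

Products of three sweeps with blocks in $SO(2)$ form a real-analytic family over a torus. By the routing theorem, with swaps replaced by quarter-turns, this family contains every permutation up to signs. Each injectivity condition therefore holds almost everywhere on the torus, and some member satisfies all of them.

*Injectivity.* Let $0\ne Y\in\mathcal Y$, and let $y\in V_j$ be its last nonzero column. For $t\in T_j$, column $t$ of $A_1^\top YA_2$ is a nonzero multiple of $A_1^\top y$. If this matrix vanished on $\mathcal E_0$, then $A_1^\top y$ would vanish on $\mathcal N(T_j)$. This contradicts the choice of $A_1$. ∎

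Now let $\mathcal W\subset\mathfrak{so}(n)$ have dimension at most $h\Delta/8$. For an orthogonal matrix $O$, let $Y_O(X)$ be the upper right $h\times h$ block of $O^\top XO$. We use four choices of $O$: the identity and
$$O_S=\frac1{\sqrt2}\begin{pmatrix}I&S\\-S^\top&I\end{pmatrix},$$
where $S$ is $I$, the cyclic shift, or $\operatorname{diag}(-1,1,\dots,1)$. Since $O_S=(I\oplus S^\top)O_I(I\oplus S)$, each is a product of at most seven sweeps.

These four maps $Y_O$ have no common nonzero kernel element. Indeed, the first forces $X=X_1\oplus X_2$, and the others then give $X_1S=SX_2$. So $X_1=X_2$, and this matrix commutes with the sign flip and the shift. Commuting with the sign flip, together with skew-symmetry, makes its first row zero. Commuting with the shift makes it circulant. Hence $X=0$.

Split $[h]$ into four equal parts. Fix one of the four matrices $O$ and one of the sixteen pairs of parts $(\mathcal I,\mathcal J)$. Let $E_{\mathcal I},E_{\mathcal J}$ be the coordinate projectors. Apply the lemma to $E_{\mathcal I}Y_O(\mathcal W)E_{\mathcal J}$ to obtain $A_1,A_2$.

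Form four loops (1) with the short core and
$$A=O\,(D_1A_1\oplus D_2A_2)\,\Pi_0,\qquad D_1\in\{I,\,2E_{\mathcal I}-I\},\quad D_2\in\{I,\,2E_{\mathcal J}-I\}.$$
Here $\Pi_0$ identifies the two sides of that core's bipartite graph with the two copies of $[h]$. Each $A$ is a product of at most $7+1+7+3=18$ sweeps, so it is cheap.

Suppose $X\in\mathcal W$ is orthogonal to the directions of these loops. Then $A_1^\top D_1Y_O(X)D_2A_2$ vanishes on $\mathcal E_0$ for all four choices of $D_1,D_2$. Averaging shows that $A_1^\top E_{\mathcal I}Y_O(X)E_{\mathcal J}A_2$ vanishes on $\mathcal E_0$. The lemma gives $E_{\mathcal I}Y_O(X)E_{\mathcal J}=0$.

Concatenating all $256$ loops therefore separates $\mathcal W$. Each of them has at most $101k$ layers. ∎

## E Proof of Proposition 4

We use the following result of Tropp [21, Theorem 2.3].

> Let $W$ be a random positive semidefinite $a\times a$ matrix with $\mathbb E\|W\|^2<\infty$. Let $X$ be a symmetric Gaussian matrix with $\mathbb EX=\mathbb EW$ and $\operatorname{Var}(\operatorname{tr}BX)\ge\mathbb E(\operatorname{tr}BW)^2$ for every symmetric $B$. Let $Y$ and $Z$ be sums of $L$ independent copies of $W$ and $X$ respectively. Then for $t\ge0$,
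> $$\mathbb P\{\lambda_{\min}(Y)\le\mathbb E\lambda_{\min}(Z)-t\}\le2a\,e^{-t^2/(2\sigma_*^2)},\qquad\sigma_*^2=\max_{|v|=1}\operatorname{Var}(v^\top Zv).$$

For one short round, put $\zeta_e=\sqrt N\,T^\top z_e$ and
$$W=\frac1{p_0}\sum_{e\in\mathcal E_0}\zeta_e\zeta_e^\top+I-T^\top T\ \succeq\ 0 .$$
Given $D$, each $z_e$ is, up to sign, a uniform element of an orthonormal basis. Hence $\mathbb E[W\mid D]=I$. Let $\zeta$ have the common law of the $\zeta_e$.

**Second moments.** Since $\mathcal E_0$ is regular, the centred indicator vector of the relabelled graph $\Pi\mathcal E_0$ has zero sum over the pairs containing any given vertex. Such vectors form the irreducible representation of $S_n$ of shape $(n-2,2)$, whose dimension is $N-n\ge N/2$. The centred indicator has squared norm at most $p_0$. By Schur's lemma, its covariance is at most $(2p_0/N)I$. So for every function $\varphi$ on pairs,
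$$\operatorname{Var}_\Pi\sum_{e\in\mathcal E_0}\varphi(\Pi e)\ \le\ 2p_0\cdot\frac1N\sum_{f}\varphi(f)^2 ,$$
where the last sum runs over all $N$ pairs. Applying this conditionally on $D$ gives
$$\mathbb E(\operatorname{tr}BW)^2\ \le\ (\operatorname{tr}B)^2+\frac2{p_0}\,\mathbb E(\zeta^\top B\zeta)^2 .$$
We may therefore take
$$X=(1+g)I+\sqrt{2/p_0}\;X_0 .$$
Here $g$ is standard normal, and $X_0$ is an independent centred symmetric Gaussian matrix with $\operatorname{Var}(\operatorname{tr}BX_0)=\mathbb E(\zeta^\top B\zeta)^2$.

**The Gaussian model.** By (3), given $\chi$, the variable $\zeta^\top v$ is a polynomial of degree two in independent signs. Its second moment is at most $(4N/n^2)|Tv|^2\le2|Tv|^2$. Bonami's inequality gives $\mathbb E(\zeta^\top v)^4\le C|Tv|^4$. In particular, $\sigma_*^2\le CL$.

For unit vectors $v,v'$, the Cauchy–Schwarz inequality gives
$$\mathbb E(v^\top X_0v-v'^\top X_0v')^2=\mathbb E\big[(\zeta^\top(v-v'))^2(\zeta^\top(v+v'))^2\big]\le C|T(v-v')|^2 .$$
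Compare with the process $v\mapsto\sqrt C\langle G,Tv\rangle$, where $G$ is a standard Gaussian vector. The Sudakov–Fernique inequality yields $\mathbb E\lambda_{\max}(-X_0)\le C\sqrt{\operatorname{tr}T^\top T}$. For large $C_2$, it follows that
$$\mathbb E\lambda_{\min}(Z)\ \ge\ L-C\sqrt{L\operatorname{tr}(T^\top T)/p_0}\ \ge\ 3L/4 .$$

Take $t=L/4$. Since $a\le N$ and $L\ge C_2\log(n/\delta)$, the average of the $L$ copies of $W$ is at least $I/2$ with probability at least $1-\delta/2$. The remaining directions of the rounds add a positive semidefinite term to $\Phi$, so the claim follows. ∎

## F Proof of Theorem 2

**The initialization.** Put
$$\ell=\Big\lceil\frac{800k}\varepsilon\Big\rceil,\qquad p=\ell q,\qquad L=\Big\lfloor\frac{(1-\varepsilon/4)m}{(1+\varepsilon/8)\ell}\Big\rfloor,\qquad L'=\Big\lfloor\frac{\varepsilon m}{404k}\Big\rfloor .$$
Use $L$ long rounds and then $L'$ short rounds, all independent, and set the unused layers to $I$. A long round has at most $(1+\varepsilon/8)\ell$ layers and a short round at most $101k$. So the rounds fit into depth $m$, and $Q(\theta)=I$.

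By the lower bound on $m$ and by (2),
$$(1-\varepsilon/2)\nu\le Lp\le\nu,\qquad \nu':=L'p_0\ge c_1\varepsilon\nu,\qquad L'\ge C_2\log(n/\delta), \tag{6}$$
for an absolute constant $c_1>0$. In particular, $M\le(1-\varepsilon/2)Lp$. We may assume $M\ge1$.

**The long rounds leave a small effective dimension.** For the $j$-th long round, let $V_j$ have as columns the projections of its directions (1) onto $\mathcal V$. The operators $W_j=NV_jV_j^\top$ on $\mathcal V$ are independent and identically distributed, and each has rank at most $p$.

Let $\tau=c_2\varepsilon^2\nu$, with a small constant $c_2$ chosen below. Define
$$Y=W_1+\dots+W_{L-1},\qquad R=\tau(\tau I+Y)^{-1},\qquad s=\operatorname{tr}R .$$
Extend $R$ by zero on $\mathcal V^\perp$, and put $\Gamma=V_L^\top RV_L$. The Woodbury identity gives
$$\operatorname{tr}\big[W_L(\tau I+Y+W_L)^{-1}\big]=\operatorname{tr}\Big[\Gamma\big(\Gamma+\tfrac\tau NI\big)^{-1}\Big]\ \ge\ 0 .$$
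The $L$ quantities $\operatorname{tr}[W_j(\tau I+Y+W_L)^{-1}]$ have the same expectation, and their sum is at most $M$. Applying Proposition 2 conditionally on $Y$, we obtain
$$1-\frac\varepsilon2\ \ge\ \frac M{Lp}\ \ge\ \mathbb E\Big(1-C_1\frac{p+\tau}s\Big)_+ .$$
Put $s_*=4C_1(p+\tau)/\varepsilon$. The right side is at least $(1-\varepsilon/4)\,\mathbb P(s\ge s_*)$. Hence $\mathbb P(s<s_*)\ge\varepsilon/4$.

Adding a positive semidefinite operator of rank at most $p$ to $Y$ lowers $s$ by an amount in $[0,p]$. So replacing one $W_j$ changes $s$ by at most $p$. By the bounded differences inequality, each tail of $s-\mathbb Es$ at distance $t$ has probability at most $\exp(-2t^2/(\nu p))$.

The lower tail, together with $\mathbb P(s<s_*)\ge\varepsilon/4$, gives $\mathbb Es\le s_*+\sqrt{\nu p\log(4/\varepsilon)/2}$. The upper tail then shows that, with probability at least $1-\delta/2$,
$$s\ \le\ \frac{4C_1(p+\tau)}\varepsilon+2\sqrt{\nu p\log\frac4{\varepsilon\delta}} .$$

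With $C$ the constant in the theorem, we have
$$\frac p\nu=\frac\ell m\le\frac{801\,\varepsilon^2}{C\log(n/(\varepsilon\delta))}.$$
Taking $c_2$ small and $C$ large therefore ensures, on this event,
$$s\ \le\ c_1\varepsilon\nu/C_2\ \le\ \nu'/C_2. \tag{7}$$

**The short rounds remove the remaining small eigenvalues.** Condition on an outcome of the long rounds that satisfies (7). Let $Y'$ be $N$ times the compression to $\mathcal V$ of the operator of the short rounds. By (6) and (7), Proposition 4 applies to $T=R^{1/2}:\mathcal V\to\mathfrak{so}(n)$. With probability at least $1-\delta/2$,
$$\frac1{\nu'}R^{1/2}Y'R^{1/2}\ \succeq\ R-\tfrac12I .$$
On $\mathcal V$ we have $R^{-1}=I+Y/\tau$. Multiplying on both sides by $R^{-1/2}$ and rearranging gives
$$\frac{2Y'}{\nu'}+\frac Y\tau\ \succeq\ I .$$
Hence $Y+Y'\succeq\min(\tau,\nu'/2)\,I\succeq c\varepsilon^2\nu I$.

The compression of $N\Phi_\theta$ to $\mathcal V$ dominates $Y+Y'$, and $\mathcal V$ is the range of $J^\top$. Therefore, with probability at least $1-\delta$,
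$$K_\theta=J\Phi_\theta J^\top\ \succeq\ c\,\varepsilon^2\,\frac\nu N\,K .\qquad∎$$
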